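# On the Limits of Pruning with Full Instantiation Counts in Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correia, Cussens and de Campos prune candidate parent sets with upper bounds on the BDeu score computed from full instantiation counts. They conjecture that their maximum likelihood terms can be tightened, and suggest branch-and-bound with excluded variables. We determine how far these ideas can go on noisy data. For samples from any distribution whose conditional probabilities are bounded away from zero, every bound of this kind saves at most a factor $O(\log N\log\log N)$ over enumerating all parent sets of logarithmic size, where $N$ is the sample size. For balanced, well-populated tables we find exact pruning thresholds. The best possible bound improves on theirs by a factor of $\pi$ for binary variables and $16\pi/9$ for ternary ones. For every number of states, it prunes only one or two levels earlier. Unbalanced tables can leave a further logarithmic factor, whose worst-case order we also determine.

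## 1 Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph and one conditional distribution per node. Score-based structure learning looks for the graph of highest score, here the Bayesian Dirichlet equivalent uniform (BDeu) score. Exact methods usually list candidate parent sets for each variable and then assemble an acyclic graph from the lists. The first step relies on upper bounds that discard many parent sets at once.

The classical bound $\mathrm{ub}_f$ [2, 3] reads the counts of the current parent set. Correia, Cussens and de Campos [1] obtained a tighter bound $\mathrm{ub}_{g,h}$ by also reading the counts of its *full instantiations*, which assign values to all potential parents. Related work extends pruning to near-optimal networks [6], proves worst-case hardness for other scores [5], or generates parent sets on demand for penalised likelihoods [11]. We know of no earlier lower bound on what full instantiation counts can achieve on sampled data.

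Our starting point is that these bounds see which count vectors occur, but not where they occur. They must therefore remain valid if the sampling noise happens to line up with a variable. We measure the cost of this requirement for all such bounds, whatever their running time. Let $w$ be the number of joint states of the undecided variables, and let $\Lambda=\log(Nq)$, where $q$ is the number of joint states of the current parent set.

1. On noisy data with all instantiations observed, pruning requires $w=O(\Lambda\log 2\rho)$, where $\rho$ measures the imbalance of the counts (Theorem 1). This limits every branch-and-bound search that uses these bounds (Corollary 1).
2. On balanced, well-populated tables of $a$-state variables, $\mathrm{ub}_{g,h}$ prunes up to $w\sim\Lambda$, and the best possible bound prunes up to $w\sim\kappa_a\Lambda$ (Theorem 2). Here $\kappa_2=\pi$, $\kappa_3=16\pi/9$, and $a<\kappa_a<a^2$ for all $a$.
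3. The factor $\log2\rho$ is necessary (Theorem 3).

Sections 2 and 3 give the notation and define the class of bounds. Section 4 proves the general lower bound, and Section 5 the exact thresholds. Section 6 compares $\mathrm{ub}_{g,h}$ with the optimum, and Section 7 concludes.

## 2 Definitions and Notation

The data have $N\ge2$ records on $n$ variables, each with between $2$ and $a$ states. We fix a child variable with $r$ states and call the other variables *candidates*. The equivalent sample size $\alpha_{\rm ess}$ is fixed, and logarithms are natural.

- For a set $T$ of candidates, a *$T$-cell* is one of its $q(T)$ instantiations, identified with the records that match it. The number of non-empty $T$-cells is $m(T)$.
- A cell, or union of cells, $j$ has *size* $n_j$ and a vector $\vec n_j$ of child counts. For a count vector $x$, we write $|x|=\sum_kx_k$.
- The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $a$, $\alpha_{\rm ess}$ and a noise level $\eta\in(0,1/2]$. The notation $o_P,O_P$ refers to orders in probability.

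Define
$$h(x,\alpha)=\log\frac{\Gamma(\alpha)}{\Gamma(|x|+\alpha)}+\sum_{k=1}^r\log\frac{\Gamma(x_k+\alpha/r)}{\Gamma(\alpha/r)},\qquad \mathrm{ML}(x)=\sum_{k:x_k>0}x_k\log\frac{x_k}{|x|}.$$
With $\alpha_T=\alpha_{\rm ess}/q(T)$ and sums over $T$-cells, put
$$\mathrm{LBDeu}(T)=\sum_jh(\vec n_j,\alpha_T),\qquad \mathrm{ML}(T)=\sum_j\mathrm{ML}(\vec n_j).$$
A marginal likelihood is at most the maximum likelihood, so $\mathrm{pen}(x,\alpha)=\mathrm{ML}(x)-h(x,\alpha)$ is non-negative. Splitting a cell never decreases ML. Hence
$$\mathrm{best}(S):=\max_{R\subseteq S}\mathrm{LBDeu}(R)\le\mathrm{ML}(S).$$

## 3 Pruning with Full Instantiation Counts

For $S\subsetneq U$, the *branch* $[S,U]$ consists of the sets $T$ with $S\subseteq T\subseteq U$. Its *width* is $w=q(U\setminus S)$, and we write $\Lambda=\log(Nq(S))$. In [1], $U$ contains all candidates. Smaller sets $U$ arise when a search excludes variables, and the $U$-cells then serve as full instantiations.

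**Definition 1.** A *rearrangement* for $[S,U]$ chooses, for each $S$-cell, a permutation of the $w$ instantiations of $U\setminus S$ and applies it to the records in that cell. A *count bound* is a function $\mathrm{ub}(S,U)$ of the data that is unchanged by rearrangements and satisfies $\mathrm{ub}(S,U)\ge\mathrm{LBDeu}(T)$ for all datasets and all $S\subsetneq T\subseteq U$. It *prunes* the branch if $\mathrm{ub}(S,U)\le\mathrm{best}(S)$.

For example, with $S=\emptyset$ and $U=\{1,2\}$, a count bound takes the same value on the two datasets below. Variable 1 alone is informative only in the second.

| $U$-cell | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| original counts | (7,3) | (3,7) | (3,7) | (7,3) |
| rearranged counts | (7,3) | (7,3) | (3,7) | (3,7) |

The smallest count bound is
$$\mathrm{ub}_*(S,U)=\max_{\text{rearrangements}}\ \max_{S\subsetneq T\subseteq U}\mathrm{LBDeu}(T).$$
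A similar relaxation, over all refinements of a partition, was used for another score by Mandros, Boley and Vreeken [7]. A rearrangement for a sub-branch is also one for the branch, so
$$\mathrm{ub}_*(S',U')\le \mathrm{ub}_*(S,U)\qquad\text{for }S\subseteq S'\subsetneq U'\subseteq U.\tag{1}$$

We now recall the bounds of [1]. Let $f(x)=-|\{k:x_k>0\}|\log r$. Let $g(x,\alpha)=-\sum_k\log(1+x_k/\alpha)$, summed over the positive entries of $x$ except a smallest one. Then $h\le f+g$ [1, Lemma 5]. Put $\bar h=h$ if $\alpha\le1$ and $\partial h/\partial\alpha\ge0$, and $\bar h=0$ otherwise. With $s$ ranging over non-empty $S$-cells and $j$ over the non-empty $U$-cells in $s$,
$$\mathrm{ub}_f=\sum_sf(\vec n_s),\qquad \mathrm{ub}_g=\mathrm{ub}_f+\sum_s\min_jg(\vec n_j,\alpha_S),$$
$$\mathrm{ub}_h=\mathrm{ML}(U)-\sum_s\max_j\Big(\mathrm{ML}(\vec n_j)-\min\big\{\mathrm{ML}(\vec n_j),\ f(\vec n_j)+g(\vec n_j,\alpha_S),\ \bar h(\vec n_j,\alpha_S)\big\}\Big).$$
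These are count bounds, as is $\mathrm{ub}_{g,h}=\min\{\mathrm{ub}_g,\mathrm{ub}_h\}$.

We need a uniform version of the usual Stirling expansion of BDeu (compare [9]).

**Lemma 1.** *Let $x\ne0$ and $0<\alpha\le\alpha_{\rm ess}$.*

*(i) $\mathrm{pen}(x,\alpha)\le(r-1)\big(\log\frac1\alpha+\frac12\log|x|\big)+\alpha\log|x|+C$.*

*(ii) If all $x_k\ge1$, then $\mathrm{pen}(x,\alpha)\ge(r-1)\big(\log\frac1\alpha+\frac12\log\min_kx_k\big)-C$.*

*(iii) If all $x_k\ge\delta|x|>0$ and $1/\alpha\ge2+\log(1/\delta)$, then $\bar h(x,\alpha)=h(x,\alpha)$.*

*Proof.* Uniformly over integers $y\ge1$ and $0<\beta\le\alpha_{\rm ess}$, Stirling's formula gives
$$\log\frac{\Gamma(y+\beta)}{\Gamma(\beta)}=\log\beta+(y+\beta-\tfrac12)\log y-y+O(1).$$
If $x$ has $r'$ positive entries, then, summing over those entries,
$$\mathrm{pen}=(r'-1)\log\tfrac1\alpha+\tfrac12\Big(\sum_k\log x_k-\log|x|\Big)+\alpha\Big(\log|x|-\tfrac1r\sum_k\log x_k\Big)+O(1).$$
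The third term lies in $[0,\alpha\log|x|]$. Part (i) follows from $x_k\le|x|$, and part (ii) from $\max_kx_k\ge|x|/r$. For (iii), we have $\alpha\le 1$ and
$$\frac{\partial h}{\partial\alpha}=\sum_k\sum_{l=0}^{x_k-1}\frac1{lr+\alpha}-\sum_{l=0}^{|x|-1}\frac1{l+\alpha}\ge\frac{r-1}\alpha+\big(\log(\delta|x|)-1\big)-\big(1+\log|x|\big)\ge0.\qquad\square$$

In particular, on every dataset,
$$\mathrm{LBDeu}(T)\ge\mathrm{ML}(T)-Cm(T)\log(Nq(T)).\tag{2}$$
Each of the three options in $\mathrm{ub}_h$ is at least $h$, and each $S$-cell contributes at least $-C\Lambda$ to $\mathrm{ub}_g$. Thus
$$\mathrm{ML}(U)-\mathrm{ub}_h\le\sum_s\max_j\mathrm{pen}(\vec n_j,\alpha_S)\le Cm(S)\Lambda,\qquad \mathrm{ub}_g\ge-Cm(S)\Lambda.\tag{3}$$

## 4 Exploiting the Sampling Noise

In this section the candidate columns are fixed and arbitrary. The child values are independent, and each equals the first state with probability in $[\eta,1-\eta]$. This probability may vary from record to record.

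Let $F_j$ be the fraction of records in $j$ whose child is in the first state. Given a group of $U$-cells with sizes in $[\nu,2\nu]$, call two of them *separated* if $|F_j-F_{j'}|\ge\frac12\sqrt{\eta/\nu}$.

**Lemma 2.** *Two distinct cells of such a group are separated with probability at least $c$.*

*Proof.* Put $Y=F_j-F_{j'}$. Then $\mathbb EY^2\ge\operatorname{Var}Y\ge\eta/(2\nu)$. The variable $Y-\mathbb EY$ is a sum of at most $4\nu$ independent centred terms bounded by $1/\nu$, so its fourth moment is at most $C/\nu^2$. Hence $\mathbb EY^4\le8(\mathbb EY)^4+C/\nu^2\le C(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge\frac12\mathbb EY^2)\ge c$. $\square$

**Lemma 3.** *Suppose the group contains $y$ disjoint separated pairs. Sort it by $F_j$ and cut it into a lower and an upper block, each having between $b$ and $2b$ cells. Then the sum of the two blocks' ML values exceeds that of the pooled group by at least $\eta y^2/(64b)$.*

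*Proof.* The blocks have sizes $n_\pm\in[b\nu,4b\nu]$ and pooled frequencies $F_\pm$. Choose $\theta$ between the frequencies of the lower cells and those of the upper cells. Every cell has weight at least $1/(4b)$ within its block, so
$$F_+-F_-\ge\frac1{4b}\sum_j|F_j-\theta|\ge\frac y{8b}\sqrt{\eta/\nu}.$$
The gain in ML is the size-weighted sum of the Kullback–Leibler divergences of the blocks' empirical distributions from that of the group. If $F$ is the group's frequency, Pinsker's inequality bounds the gain below by
$$2n_+(F_+-F)^2+2n_-(F-F_-)^2\ge b\nu(F_+-F_-)^2.\qquad\square$$

Define the *imbalance* $\rho$ as the largest ratio between the sizes of two non-empty $U$-cells in the same $S$-cell, so that $1\le\rho\le N$.

**Theorem 1.** *There are constants $c_0,C_0>0$ such that, if*
$$m(U)\ge C_0\,m(S)\,\Lambda\log2\rho,$$
*then with probability at least $1-e^{-c_0m(U)}$ we have $\mathrm{ub}_*(S,U)\ge\mathrm{best}(S)+c_0m(U)$. In that event, no count bound prunes $[S,U]$.*

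*Proof.* Let $\sigma=1+\lfloor\log_2\rho\rfloor$. For large $C_0$ we have $w\ge m(U)/m(S)\ge4\sigma$. Adding variables to $S$ one at a time therefore gives $T\subseteq U$ with $4\sigma\le K:=q(T\setminus S)<4a\sigma$. Any division of the non-empty $U$-cells of an $S$-cell into $K$ blocks of at most $w/K$ cells can be realised as its $T$-cells by a rearrangement.

Let $m_s$ count the non-empty $U$-cells in $s$. We leave the $S$-cells with $m_s<K$ unchanged. For large $C_0$, they hold at most $Km(S)\le m(U)/2$ non-empty $U$-cells.

In every other $S$-cell put $b_s=\lfloor m_s/K\rfloor$. Choose $K$ block cardinalities from $\{b_s,\lceil m_s/K\rceil\}$ with sum $m_s$. They lie in $[b_s,2b_s]$ and are at most $w/K$. Sort the non-empty $U$-cells by size. Cut the list into $\lfloor K/2\rfloor$ consecutive groups, each holding the cells for two blocks, followed by one single block if $K$ is odd.

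Call a group *homogeneous* if its sizes differ by a factor of at most two. The size ratios of the groups multiply to at most $\rho$, so at most $\sigma-1$ groups are not homogeneous. At least $K/2-\sigma\ge K/4$ groups remain. Fix $b_s$ disjoint pairs in each of them. The total number $M$ of pairs satisfies
$$m(U)\ge M\ge\sum_{s:m_s\ge K}\frac K4\cdot\frac{m_s}{2K}\ge\frac{m(U)}{16}.$$

These choices do not depend on the child, so the pairs are separated independently. By Lemma 2 and Chernoff's bound, at least $cM$ are separated, except with probability $e^{-cm(U)}$.

Now split each group into its two blocks according to $F_j$, and rearrange accordingly. Index the homogeneous groups by $z$, and let $b_z$ and $y_z$ count their fixed and separated pairs. Lemma 3 and the Cauchy–Schwarz inequality give, on the rearranged data,
$$\mathrm{ML}(T)-\mathrm{ML}(S)\ge\frac\eta{64}\sum_z\frac{y_z^2}{b_z}\ge\frac{\eta(\sum_z y_z)^2}{64M}\ge cm(U).$$
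There are at most $Km(S)$ non-empty $T$-cells, and $\log K\le C\Lambda$. By (2),
$$\mathrm{LBDeu}(T)\ge\mathrm{ML}(S)+cm(U)-Cm(S)\Lambda\log2\rho.$$
Finally, $\mathrm{ML}(S)$ is unchanged by the rearrangement and is at least the original $\mathrm{best}(S)$. Taking $C_0$ large completes the proof. $\square$

The failure probability is small enough to cover branches chosen adaptively. Call a distribution *$\eta$-noisy* if every variable takes each of its states with probability at least $\eta$, given any values of the others. Bayesian networks with bounded degree and table entries bounded away from zero have this property.

**Corollary 1.** *Fix $\beta>0$ and $\varepsilon\in(0,1)$. Draw $N$ independent records from an $\eta$-noisy distribution on $n\le N^\beta$ variables, and set*
$$d=\Big\lfloor\frac{(1-\varepsilon)\log N}{\log(1/\eta)}\Big\rfloor,\qquad w_0=C_1\log N\log\log N,$$
*where $C_1$ is sufficiently large in terms of $a,\alpha_{\rm ess},\eta,\beta$. With probability tending to one, no count bound prunes any branch with $|S|\le d$ and width at least $w_0$.*

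*Consequently, a search that either scores each parent set or covers it by a branch pruned with a count bound needs at least*
$$\frac1{w_0}\sum_{k\le d}\binom{n-1}k$$
*scores and pruned branches in total.*

*Proof.* By (1), it suffices to treat branches with $w_0\le w<aw_0$. For large $N$, these have $|U\setminus S|\le t:=2\log\log N$. Each of their $U$-cells has expected size at least $N\eta^{d+t}\ge N^{\varepsilon/2}$, and there are $e^{O(\log^2N)}$ such cells altogether. By Chernoff's bound, with probability tending to one, all their sizes are within a factor of two of their expectations. Condition on candidate columns with this property.

Then $m(U)/m(S)=w$ and $\Lambda\le2\log N$. Given its $S$-cell, each $U$-cell has probability at least $\eta^t$, so $\rho\le4\eta^{-t}$. Theorem 1 therefore applies when $C_1$ is large. At most $n^{k+t}$ of the branches have $|S|=k$, and each has $m(U)\ge2^kw_0$. The total failure probability is at most
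$$\sum_{k\ge0}\exp\big(\beta(k+t)\log N-c_02^kw_0\big),$$
which tends to zero when $c_0C_1\ge4\beta$.

A pruned branch containing a set of size at most $d$ has $|S|\le d$. It therefore contains $2^{|U\setminus S|}\le w<w_0$ sets, which gives the count. $\square$

For instance, with $n=N$ the search takes $N^{\Omega(\log N)}$ steps, even if the generating network is a tree.

## 5 Exploiting the Gaussian Limit

We now find exact thresholds when every variable has $a$ states. For a distribution $\mu$ on $\mathbb R^{a-1}$ with finite second moment, let
$$e(\mu)=\sup\mathbb E\big\|\mathbb E[Z\mid I]\big\|^2,$$
where the supremum is over couplings of $Z\sim\mu$ with $I$ uniform on $\{1,\dots,a\}$. With $\gamma$ the standard Gaussian distribution on $\mathbb R^{a-1}$, define
$$\kappa_a=\frac{a(a-1)}{e(\gamma)}.$$
For $a=2$, computing $e(\gamma)$ is the classical one-bit quantisation problem [8]. The case $a=3$ and the simplex partition used below appear in Khot and Naor's study of the propeller problem [4]. We include the short arguments for completeness.

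**Lemma 4.** *We have $\kappa_2=\pi$ and $\kappa_3=16\pi/9$. For all $a\ge2$ we have $a<\kappa_a<a^2$, and $\kappa_a\sim a^2/(2\log a)$ as $a\to\infty$.*

*Proof.* Let $M_a$ be the expected maximum of $a$ independent standard normal variables. We use the standard facts
$$M_2=\frac1{\sqrt\pi},\quad M_3=\frac3{2\sqrt\pi},\quad M_4=\frac{6\arctan\sqrt2}{\pi^{3/2}}>1,\quad M_a^2\sim2\log a.$$
Realise $\gamma$ on the sum-zero hyperplane of $\mathbb R^a$, and let $I$ index the largest coordinate. Then $\mathbb E[Z\mid I]$ has one coordinate equal to $M_a$ and the others equal to $-M_a/(a-1)$. Hence $e(\gamma)\ge aM_a^2/(a-1)$.

For an arbitrary coupling, put $z_k=\mathbb E[Z\mid I=k]$ and $v=\frac1a\sum_k\|z_k\|^2$. Then $\sum_k z_k=0$ and
$$v=\mathbb E\langle z_I,Z\rangle\le\mathbb E\max_k\langle z_k,Z\rangle.$$
For $a=2$ the right side is $\sqrt{2v/\pi}$, so $v\le2/\pi$. For $a=3$, the range of three numbers is half the sum of their pairwise distances. By the symmetry of $Z$, the right side is then
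$$\tfrac14\sqrt{2/\pi}\sum_{k<l}\|z_k-z_l\|\le\tfrac14\sqrt{2/\pi}\,\sqrt{27v},$$
so $v\le27/(8\pi)$. Both values match the lower bound.

In general, Jensen's inequality gives $e^{\|z_k\|^2}\le\mathbb E[e^{\langle z_k,Z\rangle}\mid I=k]\le ae^{\|z_k\|^2/2}$, so $v\le2\log a$. Thus
$$\frac{a(a-1)}{2\log a}\le\kappa_a\le\frac{(a-1)^2}{M_a^2},$$
which proves the claims for $a\ge4$. $\square$

Consider a sequence of branches with $N\to\infty$ and fixed candidate columns, under three assumptions.

- **(A1)** The child values are independent. Their distribution depends only on a set $P\subseteq S$ of bounded size and gives each state probability at least $\eta$.
- **(A2)** $q(S)\to\infty$ and $\lambda:=N/q(U)\to\infty$.
- **(A3)** The $U$-cells are balanced: $\sum_j|n_j-\lambda|=o(N)$.

If the candidates are sampled uniformly, then $\mathbb E|n_j-\lambda|\le\sqrt\lambda$, so (A3) holds in probability however slowly $\lambda$ grows.

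Let $\ell$ be the log-likelihood of the child column under its true distribution. For the counts $x$ of some records in an $S$-cell with child distribution $p$, put
$$G(x)=\mathrm{ML}(x)-\sum_kx_k\log p_k,\qquad \chi^2(x)=\sum_k\frac{(x_k-|x|p_k)^2}{|x|p_k},$$
both being zero at $x=0$. For $T\supseteq S$, the difference $\mathrm{ML}(T)-\ell$ is the sum of $G$ over the $T$-cells, also after a rearrangement.

We use three standard facts. First, $0\le G\le\chi^2$. Second, $G=(\frac12+o(1))\chi^2$ as $\chi^2(x)/|x|\to0$, by Taylor expansion. Third, for a fixed non-empty set of records, $\chi^2$ has mean $a-1$ and second moment at most $C$.

Choose $\delta\to0$ with $\sum_j|n_j-\lambda|\le\delta^3N$. Call an $S$-cell *regular* if its $U$-cells satisfy $\sum_j|n_j-\lambda|\le\delta^2\lambda w$. Call a $U$-cell *typical* if $|n_j-\lambda|\le\delta\lambda$. All but a fraction $\delta$ of the $S$-cells are regular. Within a regular one, all but a fraction $\delta$ of the $U$-cells are typical.

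**Lemma 5.** *Under (A1)–(A3), $\mathrm{ML}(U)-\ell=\frac12q(U)(a-1+o_P(1))$. If also $w\to\infty$, and $T\subseteq U$ adds one variable to $S$, then*
$$\max_{\text{rearrangements}}\mathrm{ML}(T)-\ell=\tfrac12q(U)\big(e(\gamma)+o_P(1)\big).$$

*Proof.* The variables $G(\vec n_j)$ are independent and have bounded second moments. By the central limit theorem and uniform integrability, their means tend to $(a-1)/2$ uniformly over typical cells. Chebyshev's inequality gives the first claim.

For the second, let $H_s$ be the maximum of $w^{-1}\sum_BG(\vec n_B)$ over divisions of the $U$-cells of $s$ into $a$ blocks $B$ of $w/a$ cells. The left side of the claim is $w\sum_sH_s$. The $H_s$ are independent, and they have bounded second moments because $0\le H_s\le w^{-1}\sum_{j\subseteq s}G(\vec n_j)$. By the same reasoning as before, it suffices to prove that $H_s\to e(\gamma)/2$ in probability along every sequence of regular cells.

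For each $U$-cell $j$ in such a cell, put
$$Z_j=\Big(\frac{n_{j,k}-n_jp_k}{\sqrt{\lambda p_k}}\Big)_{k=1}^a.$$
These vectors are orthogonal to $(\sqrt{p_k})_k$, and we identify that hyperplane isometrically with $\mathbb R^{a-1}$. Let $\mu$ be their empirical distribution.

The central limit theorem and Chebyshev's inequality show that $\mu\to\gamma$ weakly, in probability. Also, $\|Z_j\|^2=(n_j/\lambda)\chi^2(\vec n_j)$. The second moment of $\mu$ thus differs from $w^{-1}\sum_j\chi^2(\vec n_j)$ by at most $(a-1)\delta^2$ in expected absolute value, and so tends to $a-1$ in probability. Weak convergence together with convergence of second moments is equivalent to convergence in the quadratic Wasserstein distance $W_2$ [10, Theorem 6.9]. Hence $W_2(\mu,\gamma)=o_P(1)$.

The function $\sqrt{e(\cdot)}$ is 1-Lipschitz for $W_2$: glue a coupling of $(Z,I)$ to an optimal coupling of $(Z,Z')$, and use that conditional expectation contracts $L^2$. Therefore $e(\mu)=e(\gamma)+o_P(1)$.

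The couplings of a uniform index $j$ with $I$ form a transportation polytope. As $a$ divides $w$, its vertices are exactly the divisions into $a$ equal blocks. The objective is convex, so
$$e(\mu)=\max_{\text{divisions}}\frac a{w^2}\sum_B\Big\|\sum_{j\in B}Z_j\Big\|^2.$$
Finally, $\chi^2(\vec n_B)=(\lambda/n_B)\|\sum_{j\in B}Z_j\|^2$, and regularity gives $n_B=(1+o(1))\lambda w/a$ uniformly over blocks. Thus the maximum of $w^{-1}\sum_B\chi^2(\vec n_B)$ is $(1+o(1))e(\mu)$. In particular, $\chi^2(\vec n_B)/n_B=O_P(1/\lambda)$ uniformly over blocks. We may therefore replace $G$ by $(\frac12+o_P(1))\chi^2$ in $H_s$, which proves the claim. $\square$

**Lemma 6.** *Assume (A1)–(A3) and $w=O(\Lambda)$. Uniformly over rearrangements and $T\in[S,U]$,*
$$\mathrm{ML}(T)-\mathrm{LBDeu}(T)=\tfrac12q(T)\Lambda\,(a-1+o_P(1)).$$
*Moreover, $\mathrm{ML}(U)-\mathrm{ub}_h=\frac12q(S)\Lambda\,(a-1+o_P(1))$.*

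*Proof.* Note that $\log w=o(\Lambda)$. By Lemma 1(i) and the concavity of the logarithm, the first difference is at most
$$q(T)\Big[(a-1)\Big(\log q(T)+\tfrac12\log\big(1+\tfrac N{q(T)}\big)\Big)+C\Big]+\alpha_{\rm ess}\log N=\tfrac12q(T)\Lambda\,(a-1+o(1)).$$
By (3) and $n_j\le n_s$, the same estimate with $T=S$ bounds the second difference.

Call a $U$-cell *mixed* if it is typical and each child state occupies at least a fraction $\eta/2$ of it. All but a fraction $o_P(1)$ of the $U$-cells are mixed. Every $T$-cell consists of equally many $U$-cells. So, under any rearrangement, at most that same fraction of $T$-cells contain no mixed cell. By Lemma 1(ii), each other $T$-cell has penalty at least
$$(a-1)\big(\log q(S)+\tfrac12\log\lambda\big)-C=\tfrac12(a-1)(\Lambda-\log w)-C.$$
This proves the first claim. Since $\alpha_S\to0$, Lemma 1(iii) gives $\bar h=h$ on mixed cells. Hence $\mathrm{ub}_h$ subtracts at least the same amount for each $S$-cell containing a mixed cell, which proves the second. $\square$

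**Theorem 2.** *Assume (A1)–(A3) and fix $\varepsilon>0$. With probability tending to one:*

*(a) $\mathrm{ub}_{g,h}$ prunes $[S,U]$ if $w\le(1-\varepsilon)\Lambda$, and does not if $w\ge(1+\varepsilon)\Lambda$;*

*(b) $\mathrm{ub}_*$ prunes $[S,U]$ if $w\le(1-\varepsilon)\kappa_a\Lambda$, and no count bound does if $w\ge(1+\varepsilon)\kappa_a\Lambda$.*

*Proof.* Passing to subsequences, assume $w/\Lambda\to\tau\in[0,\infty]$. Put $u=\frac12(a-1)q(S)\Lambda$. The non-negative variable $\mathrm{ML}(S)-\ell$ has mean at most $(a-1)q(S)$, and (2) gives $\mathrm{LBDeu}(P)\ge\ell-O(\log N)$. Hence $\mathrm{best}(S)=\ell+o_P(u)$.

(a) For finite $\tau$, Lemmas 5 and 6 give
$$\mathrm{ub}_h-\mathrm{best}(S)=u\,(\tau-1+o_P(1)).$$
For $\tau=\infty$, Lemma 5 and (3) show that this difference is positive with probability tending to one. It remains to rule out pruning by $\mathrm{ub}_g$ when $\tau>1$. In that case $u=o(N)$, since $N=\lambda q(S)w$. Thus $\mathrm{ub}_g\ge-o(N)$ by (3), whereas $\mathrm{best}(S)\le N\log(1-\eta)+o_P(N)$.

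(b) Let $\tau$ be finite and write $K=q(T\setminus S)\in\{a,a^2,\dots\}$. Since $\mathrm{ML}(T)\le\mathrm{ML}(U)$, Lemmas 5 and 6 give, uniformly over $T$ and rearrangements,
$$\mathrm{LBDeu}(T)-\mathrm{best}(S)\le u\big(\tau-K(1-o_P(1))\big).$$
This settles the case $\tau<a$. As $\kappa_a<a^2$, it also disposes of all $K\ge a^2$ whenever $\tau<\kappa_a$.

For $\tau\ge a$ we have $w\to\infty$. All sets $T$ with $K=a$ have the same maximum over rearrangements, and the two lemmas give
$$\max_{\text{rearrangements}}\mathrm{LBDeu}(T)-\mathrm{best}(S)=u\Big(\frac{\tau\,e(\gamma)}{a-1}-a+o_P(1)\Big)=ua\Big(\frac\tau{\kappa_a}-1+o_P(1)\Big).$$
The sign changes at $\tau=\kappa_a$, as required.

If $\tau=\infty$, remove variables from $U$ until the width lies in $[2\kappa_a\Lambda,2a\kappa_a\Lambda)$. This preserves (A1)–(A3), so the finite case and (1) apply. $\square$

For binary variables the constant has a simple explanation. A rearranged variable captures a fraction $2/\pi$ of the spurious likelihood that $\mathrm{ub}_h$ allows for, and it pays twice the penalty that $\mathrm{ub}_h$ charges. Together these give the factor $\pi$.

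Part (a) also shows that branches containing $\Theta(\log N)$ sets can be pruned on binary data. The limit on branch size in Corollary 1 is therefore sharp up to its factor $\log\log N$.

## 6 Comparing the Bounds

We first express the gap in levels of the search.

**Corollary 2.** *Let all variables have $a$ states, and let the child depend on $P\subseteq U$ as in (A1). Assume (A3), $N/q(U)\to\infty$ and $q(U)/\log N\to\infty$. Fix a chain of sets from $P$ to $U$ that adds one variable at a time. With probability tending to one, the first set $S$ at which $\mathrm{ub}_*$ prunes $[S,U]$ comes exactly one or two steps before the first at which $\mathrm{ub}_{g,h}$ does.*

*Proof.* Put $\Lambda_0=\log(Nq(U))$. Apply Theorem 2 to the boundedly many sets of the chain with $\Lambda_0/a^2\le w\le a^4\Lambda_0$. For these, $q(S)\to\infty$ and $\Lambda\sim\Lambda_0$. No count bound prunes at the first of them. By (1) and the monotonicity of $\mathrm{best}$, none prunes earlier.

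Let $w_{g,h}$ and $w_*$ be the widths at first pruning. For any fixed $\varepsilon>0$, with probability tending to one, both $w_{g,h}$ and $w_*/\kappa_a$ lie in $[(1-\varepsilon)\Lambda_0/a,(1+\varepsilon)\Lambda_0]$. Since $a<\kappa_a<a^2$, a small $\varepsilon$ gives $1<w_*/w_{g,h}<a^3$. This ratio is a power of $a$. $\square$

Balance matters here. The next example matches Theorem 1 up to a constant factor and leaves much more room for improving $\mathrm{ub}_{g,h}$.

Let $J\le L$ be powers of two with $L\to\infty$, and put $b=2^{-20}L$. All variables are binary, $|S|=L$ and $w=Jb$. Each $S$-cell contains $b$ $U$-cells of each size $2^L4^k$, for $0\le k<J$. The child values are independent fair coins. Then $\log N$ and $\Lambda$ are $\Theta(L)$, and $\rho=4^{J-1}$, so
$$m(U)/m(S)=w=\Theta(\Lambda\log2\rho).$$

**Theorem 3.** *On these data, $\mathrm{ub}_*$ prunes $[S,U]$ with probability tending to one. For $J=L$, this branch has width $\Theta(\log^2N)$. In contrast, for any prescribed $S'\in[S,U]$ with $q(U\setminus S')/\log N\to\infty$, the probability that $\mathrm{ub}_{g,h}$ prunes $[S',U]$ tends to zero.*

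*Proof.* Put $D_j=n_{j,1}-n_{j,2}$ and $\xi_j=D_j/\sqrt{n_j}$, so that $\mathbb E\xi_j^4\le3$ and $\mathbb E\xi_j^8\le105$. In an $S$-cell $s$, sum $1+\xi_j^4$ over each of the $J$ size classes, and let $Y_s$ be the largest sum. Bounding the largest deviation from the mean by the Euclidean norm of all $J$ deviations gives
$$(\mathbb EY_s^2)^{1/2}\le4b+\sqrt{105Jb}\le0.011L.$$
The $Y_s$ are independent, so $\sum_sY_s\le0.02\,q(S)L$ with probability tending to one. With probability tending to one, every $U$-cell also contains both child states. Assume both events.

For any $\theta>0$, writing $y_j=\theta\sqrt{n_j}$,
$$|D_j|\le\theta n_j+\min\Big\{|D_j|,\frac{D_j^4}{(\theta n_j)^3}\Big\}\le\theta n_j+\frac{1+\xi_j^4}{\theta}\min\{y_j,y_j^{-2}\}.$$
The value $y_j$ doubles from one size class to the next, so the last minimum sums to less than $4$ over the classes. Any non-empty union $B$ of $U$-cells in $s$ therefore has $\sum_{j\in B}|D_j|\le\theta n_B+4Y_s/\theta$. Optimising $\theta$ gives
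$$G(\vec n_B)\le\chi^2(\vec n_B)=\frac{(\sum_{j\in B}D_j)^2}{n_B}\le16Y_s.$$
Thus $\mathrm{ML}(T)\le\ell+0.32\,q(T)L$ for every $T$ in the branch and every rearrangement. By Lemma 1(ii), each $T$-cell has penalty at least $L\log2-C$. For large $L$, using (2) in the last step,
$$\mathrm{LBDeu}(T)\le\ell-q(T)L/3<\ell-CL\le\mathrm{LBDeu}(\emptyset).$$
This proves the first claim.

All $U$-cells have size at least $2^L$, so the first paragraph of the proof of Lemma 5 gives $\mathrm{ML}(U)=\ell+(\frac12+o_P(1))q(U)$. Also, $\mathrm{best}(S')\le\ell+O_P(q(S'))$ and $q(S')L=o(q(U))$. By (3), with probability tending to one, $\mathrm{ub}_h$ does not prune $[S',U]$. Neither does $\mathrm{ub}_g$, since it is at least $-o(N)$ while $\ell=-N\log2$. $\square$

## 7 Conclusions

The room for improvement conjectured in [1] exists, and for count bounds we have measured it. On balanced, well-populated tables it is the factor $\kappa_a$ in width, which amounts to one or two levels of the search. Unbalanced tables can increase the largest prunable width to order $\Lambda\log2\rho$, and no further when all cells are observed and the child is noisy. Even with excluded variables, count bounds save at most a factor $O(\log N\log\log N)$ on the small parent sets of an $\eta$-noisy distribution.

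These results are asymptotic and assume a noisy child, so they are compatible with the gains that [1] reports on small benchmark datasets. We have not determined the exact threshold when $N/q(U)$ stays bounded, nor whether the factor $\log\log N$ in Corollary 1 can be removed. In the setting of that corollary, a substantially stronger bound must use which instantiation carries which count vector.
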